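# The accuracy of normal approximation for the ratio estimator from slowly mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Novak proved that the ratio estimator of the tail index is asymptotically normal for stationary data with $\sum\rho(l)/l<\infty$ and $\varphi(l)\to0$, provided that the normalised bias converges and the normalised variance has a positive limit. We prove a Berry–Esseen inequality that needs only the first mixing condition and a lower bound on the variance.

Let $p_n\to0$ be the probability of exceeding the threshold, with $np_n\to\infty$. Suppose that $\rho$ and $\varphi$ are bounded by a decreasing sequence $\psi_*$, regularly varying of index $-\gamma$, with $\sum\psi_*(l)/l<\infty$. If $\gamma<1/2$, or if $p_n$ is polynomially small, the worst-case error after exact centring and scaling has order $(np_n)^{-1/2}+\psi_*(n)$. When only $\rho$ is bounded, this remains true for $\gamma<1/4$ and can fail for $1/4<\gamma<1/2$. Upper bounds are also given for studentised estimators and for a quantile estimator.

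*AMS Subject Classification:* primary 62G32, secondary 60F05, 60G70.

*Key words and phrases:* tail index, quantile estimation, mixing, Berry–Esseen inequality.

## 1 Introduction

Confidence intervals for the tail index of a time series rest on a normal approximation to which only the largest observations contribute. Its error is well understood for independent data. This paper asks how large the error can be for mixing data, including data whose mixing coefficients decay only logarithmically.

Let $X,X_1,X_2,\dots$ be a strictly stationary sequence of random variables (r.v.s) with

$$\mathbb P(X>x)=L(x)x^{-1/a}\qquad(a>0),\tag{1}$$

where $L$ varies slowly at infinity. Given a threshold $x_n\ge1$, put $I_i=\mathbb 1\{X_i>x_n\}$ and $Y_i=\ln(X_i/x_n)I_i$. The *ratio estimator* of Goldie and Smith [9] is

$$a_n=\sum_{i=1}^nY_i\Big/N_n,\qquad N_n=\sum_{i=1}^nI_i,\tag{2}$$

with $a_n=0$ if $N_n=0$. Denote

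$$p_n=\mathbb P(X>x_n),\qquad k=np_n,\qquad a^*=\mathbb E\{Y_1\mid X_1>x_n\},\qquad Y_i^*=Y_i-a^*I_i .$$

In asymptotic statements $n\to\infty$ and

$$p_n\to0,\qquad k\to\infty.\tag{3}$$

The relation $u_n\asymp v_n$ means that $u_n/v_n$ is eventually bounded away from $0$ and $\infty$.

For i.i.d. data, the normal approximation for $a_n-a^*$ has accuracy $O(k^{-1/2})$, see [18]. For dependent data, Novak [19, Theorem 2] proved that $(a_n-a)\sqrt k\Rightarrow\mathcal N(\mu;\sigma^2)$. His assumptions are that $(a^*-a)\sqrt k\to\mu$, that $\operatorname{Var}\sum_{i\le n}Y_i^*\sim\sigma^2k$ with $\sigma>0$, that $\varphi(l)\to0$, and that

$$\sum_{l\ge1}\rho(l)/l<\infty.\tag{4}$$

He asserts the rate $k^{-1/2}$ only for i.i.d. data (his formula (17)). He also warns that estimating $\sigma$ from blocks of length $r$ may worsen it to $(k/r)^{-1/2}$.

Limit theorems for tail estimators under other dependence conditions can be found in Hsing [13], Drees [6] and Kulik and Soulier [15]. They give no rate of normal approximation. The assumption $\varphi(l)\to0$ can be removed from Novak's limit theorem by Utev's CLT for $\rho$-mixing arrays (see [16, Theorem 4.1]), again without a rate.

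Rates have been studied extensively for sums whose normalised summands have bounded moments. Tikhomirov [24] and Bentkus, Götze and Tikhomirov [1] obtained $n^{-1/2}$ up to logarithms under exponential mixing; see also Zuparov [26]. Rio [21] obtained $n^{-1/2}$ for bounded summands with $\sum l\varphi(l)<\infty$. Williams and Hafouta [25] obtain $n^{-1/2+\epsilon}$ for non-linear statistics when $\varphi$ decays like a sufficiently high power. Hafouta and Leppänen [10] give optimal Wasserstein rates for rapidly mixing sequences. For functions of i.i.d. innovations, Jirak [14] found the critical physical dependence exponent for the rate $n^{-1/2}$. Studentised sums are treated in [5].

Our problem differs in two ways. The summands vanish with probability $1-p_n$, so their normalised third moments tend to infinity. Also, (4) allows $\rho(l)\asymp(\ln l)^{-c}$ with $c>1$, far outside the range of summable coefficients.

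Section 2 contains a Berry–Esseen inequality under (4) and lower bounds that match it for regularly varying mixing rates in the stated ranges. It also gives a bound for studentised estimators in which the factor $\sqrt r$ does not appear. Section 3 deals with quantiles and Section 4 with examples. All results of Sections 2 and 3 are proved in Section 5.

## 2 Tail index estimation

Let $\mathcal F_{i,j}=\sigma\{X_i,\dots,X_j\}$. The mixing coefficients are

$$\rho(l)=\sup_i\sup\{|\operatorname{corr}(U,V)|:U\in L^2(\mathcal F_{1,i}),\ V\in L^2(\mathcal F_{i+l,\infty})\},$$

$$\varphi(l)=\sup_i\sup\{|\mathbb P(B|A)-\mathbb P(B)|:A\in\mathcal F_{1,i},\ \mathbb P(A)>0,\ B\in\mathcal F_{i+l,\infty}\}.$$

Write $d_K(W)=\sup_y|\mathbb P(W\le y)-\Phi(y)|$, and let

$$\sigma^2(m)=\frac1{mp_n}\operatorname{Var}\sum_{i=1}^mY_i^*,\qquad\sigma_n=\sigma(n),\qquad\Delta_n=d_K\Big(\frac{a_n-a^*}{\sigma_n}\sqrt k\Big).$$

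Our bounds are expressed through

$$\varepsilon_n=\frac1{\sqrt{np_n}}+\sum_{1/p_n\le l\le n}\frac{\psi(l)}l\Big(\frac ln\Big)^\theta.\tag{5}$$

Either of the following choices is allowed throughout:

* **(A)** $\psi=\rho$ and $\theta=1/4$;
* **(B)** $\psi=\max(\rho,\varphi)$ and any fixed $\theta\in(1/4;1/2)$.

Constants $C$ depend only on $\theta$, the marginal distribution, the number $\sigma_0$ below, and a fixed non-increasing majorant of $\rho(\cdot)$ that satisfies (4).

**Theorem 1** *Assume (1) and (4). If $k\ge1$ and $\sigma_n\ge\sigma_0>0$, then*

$$\Delta_n\le C\varepsilon_n.\tag{6}$$

No anticlustering condition or joint regular variation is assumed. With choice (A) we have $\varepsilon_n\le k^{-1/2}+4\rho(\lceil1/p_n\rceil)$, which tends to zero under (3). Hence the following statement contains Theorem 2 of [19].

**Corollary 2** *Under the conditions of Theorem 1, for all $\mu\in\mathbb R$ and $\sigma\ge\sigma_0$,*

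$$\sup_y\Big|\mathbb P\Big(\frac{a_n-a}\sigma\sqrt k\le y\Big)-\Phi\Big(y-\frac\mu\sigma\Big)\Big|\le C\big(\varepsilon_n+|(a^*-a)\sqrt k-\mu|+|\sigma_n-\sigma|\big).$$

We turn to the sharpness of (6). Let $\psi_*$ be a positive non-increasing sequence, regularly varying of index $-\gamma\le0$, with $\sum\psi_*(l)/l<\infty$. Fix $0<\sigma_0\le a$, the Pareto marginal $\mathbb P(X>x)=x^{-1/a}$ $(x\ge1)$, and thresholds obeying (3).

Let $D_n^\rho$ be the supremum of $\Delta_n$ over all stationary sequences with this marginal, with $\sigma_n\ge\sigma_0$ and with $\rho\le\psi_*$. Let $D_n^{\rho\varphi}$ be the supremum over those that also satisfy $\varphi\le\psi_*$.

**Theorem 3** *(i) If $\gamma<1/2$, or if $p_n=O(n^{-\delta})$ for some $\delta>0$, then*

$$D_n^{\rho\varphi}\asymp k^{-1/2}+\psi_*(n).\tag{7}$$

*(ii) If $\gamma<1/4$, then also $D_n^\rho\asymp k^{-1/2}+\psi_*(n)$. If $\gamma>1/4$, then $D_n^\rho/\psi_*(n)\to\infty$.*

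*(iii) There are $c>0$ and a single stationary sequence of pairwise independent Pareto r.v.s, with $\max(\rho,\varphi)\le\psi_*$, such that $\Delta_n\ge c(k^{-1/2}+\psi_*(n))$ for infinitely many $n$.*

In the setting of (i), the i.i.d. rate therefore holds over the whole class *if and only if* $\psi_*(n)=O(k^{-1/2})$. For instance, if $k\asymp n^\nu$ with $0<\nu<1$ and $\psi_*(l)=l^{-\gamma}$, the condition is $\gamma\ge\nu/2$. The coefficients need not be summable.

If instead $\psi_*(l)\asymp(\ln l)^{-c}$ with $c>1$, the worst-case error at the same thresholds has order $(\ln n)^{-c}$. The sequences that attain it are pairwise independent, so $a^*=\sigma_n=a$ exactly. Thus the error is not caused by the bias or by the variance.

**Remark 1.** The exponent $1/4$ in choice (A) is the largest possible. Suppose (6) held with $\psi=\rho$ and some $\theta\in(1/4;1/2)$. Taking $\psi_*(l)=l^{-\gamma}$ with $1/4<\gamma<\theta$ and $k\asymp n^{2\gamma}$, we would get $D_n^\rho=O(\psi_*(n))$, contrary to (ii).

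Now suppose that the variance is estimated. The block estimator of [19] can be written as

$$\hat\sigma^2(r)=N_n^{-1}\sum_{j=1}^{n/r}\Big(\sum_{i=(j-1)r+1}^{jr}(Y_i-a_nI_i)\Big)^2.$$

We also consider $\tilde\sigma^2(r)=2\hat\sigma^2(2r)-\hat\sigma^2(r)$, a bias correction of the kind proposed by Politis and Romano [20]. A statistic that is undefined, or whose variance estimate is not positive, is set to zero.

**Theorem 4** *Assume the conditions of Theorem 1. If $2r$ divides $n$ and $2rp_n\le1$, then*

$$d_K\Big(\frac{a_n-a^*}{\hat\sigma(r)}N_n^{1/2}\Big)\le C(\varepsilon_n+\hat\beta),\qquad d_K\Big(\frac{a_n-a^*}{\tilde\sigma(r)}N_n^{1/2}\Big)\le C(\varepsilon_n+\tilde\beta),\tag{8}$$

*where $\hat\beta=|\sigma^2(r)-\sigma_n^2|$ and $\tilde\beta=|2\sigma^2(2r)-\sigma^2(r)-\sigma_n^2|$.*

Since $|\mathbb EY_1^*Y_{1+l}^*|\le Cp_n\rho(l)$, expanding the variances gives

$$\hat\beta\le C\sum_{l<n}\min(1,l/r)\rho(l),\qquad\tilde\beta\le\frac Cn\sum_{l\le r}l\rho(l)+C\sum_{r<l<n}\rho(l).\tag{9}$$

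**Remark 2.** We do not determine the order of $D_n^\rho$ for all thresholds when $\gamma\ge1/4$, nor whether $\theta=1/2$ is allowed in (B). The threshold is deterministic throughout, so Hill's estimator is not covered.

## 3 Quantile estimation

The estimator of the upper $q$-quantile $y_q$ proposed in [19], and its population version, are

$$\hat y_q=(N_n/qn)^{a_n}x_n,\qquad y_q^*=(p_n/q)^{a^*}x_n .$$

Denote $d=\ln(p_n/q)$ and $\varsigma_n^2=k^{-1}\operatorname{Var}\sum_{i\le n}(Y_i^*+a^*I_i/d)$.

**Theorem 5** *Assume (1) and (4). If $k\ge1$, $d\ge1$ and $\varsigma_n\ge\sigma_0>0$, then*

$$d_K\Big(\frac{\sqrt k}{d\varsigma_n}\ln\frac{\hat y_q}{y_q^*}\Big)\le C\Big(\varepsilon_n+\frac{\ln k}{d\sqrt k}\Big).\tag{10}$$

Replacing $y_q^*$ by $y_q$ shifts the statistic by a deterministic bias term. Theorem 6 of [19] requires $y_q/x_n$ to be bounded, whereas (10) also covers extrapolation beyond the sample. If $q\le1/n$, then $d\ge\ln k$ and the right-hand side of (10) is $O(\varepsilon_n)$.

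## 4 Examples

**Example 1.** Let $\{X_i\}$ be a stationary Markov chain with marginal (1), transition operator $P$ and $\rho(1)<1$. Then $\rho(l)\le\rho(1)^l$.

The variance condition holds automatically for large $n$. Write $Y_i^*=h(X_i)$, and put $h_{n+1}=0$, $h_i=h+Ph_{i+1}$. Then

$$\sum_{i=1}^nY_i^*=h_1(X_1)+\sum_{i=2}^n\big(h_i(X_i)-Ph_i(X_{i-1})\big).$$

The terms are orthogonal, so the variance is at least $(1-\rho(1)^2)\sum\|h_i\|_2^2$. Since $\|h\|_2\le\|h_i\|_2+\|h_{i+1}\|_2$, the last sum is at least $n\|h\|_2^2/4\sim a^2k/4$.

Hence $\Delta_n=O(k^{-1/2})$ whenever $k\to\infty$ and $p_n\ln n\to0$. By (9), the second bound in (8) has the same order if, in addition, $r/\ln n\to\infty$. For a fixed function of such a chain, Berry–Esseen bounds are known by spectral methods [11].

**Example 2.** Consider the stationary ARCH process $X_i=Z_i(c_0+c_1X_{i-1}^2)^{1/2}$, with $c_0,c_1>0$ and i.i.d. standard normal $Z_i$. It satisfies $\mathbb P(|X|>x)\sim Cx^{-\alpha}$, where $\alpha=1/a$ (see [8]).

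Since $|X_l|\ge c_1^{l/2}|Z_1\cdots Z_lX_0|$, we have $\varphi(l)=1$ for all $l$. So the process lies outside the assumptions of [19]. We check that Example 1 applies to $\{|X_i|\}$.

Put $U=(c_0+c_1X_0^2)^{1/2}$ and $\eta=|X_1|=U|Z_1|$. Consider the reversible kernel $\eta\to\eta'$ that draws $U$ given $\eta$, and then $\eta'$ given $U$. Its norm on centred square integrable functions is $\rho(1)^2$.

With $f_s(u)=u^{s-1}e^{-1/(2u^2)}$ we have $\mathbb E\{U^s|\eta=x\}=x^s\mathbb Ef_s(U/x)/\mathbb Ef_0(U/x)$. For $0\le s\le\alpha$, integration by parts and dominated convergence give $x^\alpha\mathbb Ef_s(U/x)\to C'\mathbb E|Z_1|^{\alpha-s}$, with $C'>0$ independent of $s$. Therefore

$$x^{-\alpha/2}\,\mathbb E\{(\eta')^{\alpha/2}\mid\eta=x\}\to(\mathbb E|Z_1|^{\alpha/2})^2/\mathbb E|Z_1|^\alpha<1\qquad(x\to\infty).$$

Because $U\ge\sqrt{c_0}$, the conditional laws of $U$ are comparable up to constant factors when $x$ stays in a bounded set. So bounded sets are small, and the above conditional moment is bounded on them. The kernel has a positive density, hence it is geometrically ergodic [17, Theorem 15.0.1]. A reversible geometrically ergodic kernel has norm less than one on centred $L^2$ functions [22]. Thus $\rho(1)<1$.

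## 5 Proofs

Below, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|_j$ is the $L^j$ norm. We write $\operatorname{Cov}(U,V)=\mathbb EUV-\mathbb EU\,\mathbb EV$ also for complex r.v.s. Condition (4) is equivalent to $\sum\rho(2^i)<\infty$.

Put $\kappa=1/(1-2\theta)\ge2$ and $\kappa'=1/(2\theta)$. On $\mathcal F_{i+l,\infty}$-measurable r.v.s, the map $V\mapsto\mathbb E(V|\mathcal F_{1,i})-\mathbb EV$ has norm at most $\rho(l)$ in $L^2$ and at most $2\varphi(l)$ in $L^\infty$. The Riesz–Thorin theorem (cf. [4]) gives, for $\mathcal F_{1,i}$-measurable $U$ and either choice (A) or (B),

$$|\operatorname{Cov}(U,V)|\le2\psi(l)\|U\|_{\kappa'}\|V\|_\kappa.\tag{11}$$

We use the following consequence of Shao's inequality [23, Theorem 1.1].

**Theorem A.** *Let $\zeta_1,\zeta_2,\dots$ be centred r.v.s whose $\rho$-mixing coefficients have a non-increasing majorant satisfying (4). For $j\ge2$,*

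$$\|\zeta_1+\dots+\zeta_m\|_j\le C\sqrt m\,\max_i\|\zeta_i\|_j,$$

*where $C$ depends only on $j$ and the majorant.*

Up to and including Lemma 9, the stationary sequence $\{X_i\}$ satisfies (4) and may take values in any measurable space. Let $0<p\le1$, and let $\xi_i=\xi(X_i)$ satisfy

$$\mathbb E\xi_1=0,\qquad\mathbb E|\xi_1|^j\le M_jp\quad(j\in\mathbb N).\tag{12}$$

Constants may depend on $\{M_j\}$ in place of the marginal law. Put $S_m=\xi_1+\dots+\xi_m$, $s_m^2=\mathbb ES_m^2$ and $b=\lceil1/p\rceil$. Define $\varepsilon_n$ by (5) with $p$ in place of $p_n$.

**Lemma 6** *For every $j\in\mathbb N$,*

$$\mathbb E\Big(\sum_{i\le m}|\xi_i|\Big)^j\le C_jmp\quad(m\le b),\qquad\|S_m\|_j\le C_j\sqrt{p\max(m,b)}\quad(m\ge1).$$

*The first bound does not require $\mathbb E\xi_1=0$.*

**Proof of Lemma 6.** We use a two-sided form of the stopping argument of Hoffmann-Jørgensen [12]. Let $m\le b$, $T=\sum_{i\le m}|\xi_i|$ and $\pi(u)=\mathbb P(T>u)$. Note that $\pi(u)\le2M_1/u$. On $\{T>u\}$ define

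$$\tau=\min\{i:|\xi_1|+\dots+|\xi_i|>u\},\qquad\tau'=\max\{i:|\xi_i|+\dots+|\xi_m|>u\}.$$

Then $\{\tau=i\}\in\mathcal F_{1,i}$ and $\{\tau'=i\}\in\mathcal F_{i,m}$. Fix an integer $h\ge0$. If $T>3u$ and $\max|\xi_i|\le2^{-h-1}u$, then $\tau'-\tau\ge2^{h+1}$.

For each $i\ge h$, cut the integers into consecutive intervals of length $2^i$. If $2^{i+1}\le\tau'-\tau<2^{i+2}$, then $(\tau,\tau')\in I\times I'$, where $I'$ is the second, third or fourth interval after $I$. For such a pair,

$$\mathbb P(\tau\in I,\tau'\in I')\le\mathbb P(\tau\in I)\mathbb P(\tau'\in I')+\rho(2^i)\sqrt{\mathbb P(\tau\in I)\mathbb P(\tau'\in I')}.$$

The two coordinates of a point of $I\times I'$ differ by a number in $(2^i;5\cdot2^i)$. So each point lies in at most three of the rectangles, all scales included. Summation and the Cauchy–Schwarz inequality give

$$\pi(3u)\le3\Big(\pi(u)+\sum_{i\ge h}\rho(2^i)\Big)\pi(u)+m\,\mathbb P(|\xi_1|>2^{-h-1}u).$$

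Choose constants $h$ and $u_0$ so that the coefficient of $\pi(u)$ is at most $3^{-j}/2$ for $u\ge u_0$. Integrating against $ju^{j-1}du$, we get

$$3^{-j}\mathbb ET^j\le ju_0^{j-1}\mathbb ET+\tfrac123^{-j}\mathbb ET^j+Cmp.$$

This proves the first bound. For the second, apply Theorem A to the sums over blocks of length $b$, and the first bound to each block, including an incomplete one. □

**Proposition 7** *If (12) holds, $np\ge1$ and $s_n^2\ge\sigma_0^2np$, then $d_K(S_n/s_n)\le C\varepsilon_n$.*

To prove this, rescale the summands so that $s_n^2=n$. Lemma 6 becomes

$$\|S_m\|_j\le C_j\sqrt{\max(m,b)}.\tag{13}$$

Let $f_m(t)=\mathbb Ee^{\mathrm itS_m}$, $g_m(t)=e^{-mt^2/2}$ and $e_m=f_m-g_m$. Put $b_i=2^ib$, $\rho_0=1$ and $\rho_i=\rho(b_{i-1})$ for $i\ge1$. Define

$$B=\sum_{i:\,b_i\le2n}\rho_i\sqrt{b_i},\qquad\Gamma(m)=\sum_{i:\,b_i\le2m}\rho_ib_i.$$

Monotonicity of $\rho$ gives $\sqrt b\le B\le C\sqrt n\,\varepsilon_n$. Also $\Gamma(m)\le B\sqrt{2m}$ for $m\le n$.

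**Lemma 8** *Let $b\le m\le n$. For $U\in L^2(\mathcal F_{1,u})$,*

$$\big|\operatorname{Cov}\big(U,e^{\mathrm it(S_{u+m}-S_u)}\big)\big|\le CB|t|\,\|U\|_2.\tag{14}$$

*If $mt^2\le R$, then*

$$|e_m(t)|\le C_RBt^2\sqrt m.\tag{15}$$

**Proof of Lemma 8.** Let $A$ and $A'$ be the sums over two adjacent intervals of lengths at most $m$. Number the terms of $A$ starting from the common endpoint. Put $A_0=A$, and let $A_i$ be $A$ without its first $b_{i-1}$ terms. If $h(0)=0$, then

$$h(A)=\sum_{i:\,b_i\le2m}\big(h(A_i)-h(A_{i+1})\big).$$

For $i\ge1$, the $i$th term depends only on observations more than $b_{i-1}$ places away from the other interval. By (13), its $L^2$ norm is at most $CL_h\sqrt{b_i}$ for every $i\ge0$, where

$$L_h=1,\ \ |t|,\ \ t^2\sqrt m\qquad\text{for}\qquad h(x)=x,\ \ e^{\mathrm itx}-1,\ \ e^{\mathrm itx}-1-\mathrm itx.$$

In the last case we used $|h(x)-h(y)|\le t^2|x-y|\max(|x|,|y|)$ and fourth moments.

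The same decomposition applies to $A'$. Decomposing only the later sum proves (14). Decomposing both gives, for any two of these functions,

$$|\operatorname{Cov}(h(A),\tilde h(A'))|\le CL_hL_{\tilde h}\sum_{i,j}\rho_{\max(i,j)}\sqrt{b_ib_j}\le CL_hL_{\tilde h}\Gamma(m).\tag{16}$$

Let $\delta(u)=s_u^2-u$, so that $\delta(0)=\delta(n)=0$. By (16), for $u+v\le n$,

$$|\delta(u+v)-\delta(u)-\delta(v)|\le CB\sqrt{\max(u+v,b)}.$$

Put $\delta_*=\max_{u\le n}|\delta(u)|$. Taking $v=u$ for $u\le n/2$, and then $v=n-u$ for $u>n/2$, we get $\delta_*\le\delta_*/2+CB\sqrt n$. If $j$ is maximal with $2^jm\le n$, repeated doubling gives

$$|\delta(m)|\le2^{-j}\delta_*+CB\sqrt m\le CB\sqrt m.\tag{17}$$

Next let $G_m=e^{-t^2s_m^2/2}$ and $E_m=|f_m-G_m|$. For the rest of the proof, constants may depend on $R$. If $b\le m<2b$, Taylor's formula and (13) give $E_m/m\le C|t|^3\sqrt b$.

If $m\ge2b$, split $S_m=A+A'$ into sums of $m'=\lfloor m/2\rfloor$ and $m''=\lceil m/2\rceil$ terms. By (16),

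$$f_m-f_{m'}f_{m''}=-t^2\mathbb EAA'+O\big(|t|^3\sqrt m\,\Gamma(m)\big).$$

The same expansion holds for $G_m-G_{m'}G_{m''}$, because $G_m=G_{m'}G_{m''}e^{-t^2\mathbb EAA'}$ and $|\mathbb EAA'|\le C\Gamma(m)\le Cm$. Hence

$$E_m/m\le\max(E_{m'}/m',E_{m''}/m'')+C|t|^3\Gamma(m)/\sqrt m .$$

Iterate along the lengths $m=m_0>m_1>\dots$ at which the maximum is attained. Since $m_{j+1}\le2m_j/3$,

$$\sum_j\frac{\Gamma(m_j)}{\sqrt{m_j}}=\sum_i\rho_ib_i\sum_{j:\,m_j\ge b_i/2}m_j^{-1/2}\le CB.$$

Thus $E_m\le CB|t|^3m\le CBt^2\sqrt m$. Finally $|G_m-g_m|\le t^2|\delta(m)|/2$, and (17) yields (15). □

**Proof of Proposition 7.** As in Bergström's method [2], we treat all sample sizes together. Let

$$H=\max_{1\le u\le n}\sqrt u\;d_K(S_u/\sqrt u),$$

and let $m$ attain the maximum. It suffices to show that $H\le C\sqrt n\,\varepsilon_n$.

By (13), there is a constant $A\ge1$ such that $K_l:=A\sqrt l\ge12\|S_l\|_1$ for $l\ge b$. Let $\Lambda\ge32A$ be a constant to be chosen at the end. Only constants written $C_\Lambda$ depend on it. We may assume that $H\ge\Lambda B$, since otherwise we are done. In particular $m\ge H^2\ge b$.

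*Step 1: frequency bands.* Let $l_0$ be the power of $4$ with $H/16<K_{l_0}\le H/8$. Then $l_0>4b$. Let $\mathcal L$ be the set of numbers $4^jl_0$ $(j\ge0)$ that do not exceed $m/\Lambda$. Let $l_1$ be the first number of this form that does.

Take a smooth even function $\chi_0$, equal to $1$ on $[-1;1]$ and supported in $[-2;2]$. Put $\chi(t)=\chi_0(t)-\chi_0(2t)$, so that

$$\chi_0(K_{l_0}t)=\chi_0(K_{l_1}t)+\sum_{l\in\mathcal L}\chi(K_lt).$$

We use the smoothing lemma [7, XVI.3]. If $F,G$ are distribution functions and $\mathcal V_T$ is the law with characteristic function $(1-|t|/T)_+$, then

$$\sup|F-G|\le2\sup|(F-G)*\mathcal V_T|+24\sup|G'|/(\pi T).$$

Take $T=1/K_{l_0}$. The function $\chi_0(t/T)$ equals $1$ on $[-T;T]$, and convolution with $\mathcal V_T$ does not increase the supremum norm. Hence

$$\frac H{\sqrt m}\le\frac H{2\sqrt m}+\sup_x\Big|\int e^{-\mathrm itx}e_m(t)\chi_0(K_{l_0}t)\frac{dt}t\Big|.$$

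On the support of $\chi_0(K_{l_1}t)$ we have $mt^2\le4\Lambda$, so (15) applies there. We obtain

$$\frac H{2\sqrt m}\le\frac{C_\Lambda B}{\sqrt m}+\sum_{l\in\mathcal L}[e_m]_l,\qquad\text{where}\quad[h]_l=\sup_x\Big|\int e^{-\mathrm itx}h(t)\chi(K_lt)\frac{dt}t\Big|.\tag{18}$$

*Step 2: properties of the seminorm.* Fix $l\in\mathcal L$. Write $K=K_l$, $[\,\cdot\,]=[\,\cdot\,]_l$ and $\mathcal D=\{t:1/4\le K|t|\le3\}$. Clearly $[h]\le C\sup_{\mathcal D}|h|$.

The function $\Psi(x)=\int e^{\mathrm itx}\chi(t)\,dt/t$ is a Schwartz function. Integration by parts against the difference of the distribution functions gives

$$[e_u]\le CH/\sqrt u\qquad(1\le u\le n).\tag{19}$$

Let $\tilde\chi$ be smooth, equal to $1$ on the support of $\chi$, and supported in $\{1/4\le|s|\le3\}$. For a smooth function $v$, expand $\tilde\chi(s)v(s/K)=\sum_\nu\hat v_\nu e^{\mathrm i\nu s}$ on $[-\pi;\pi]$. Multiplication by $e^{\mathrm i\nu Kt}$ only shifts $x$ in (18), so $[vh]\le[h]\sum|\hat v_\nu|$. Let $0<\alpha\le1$. Splitting this sum at $|\nu|=1/\alpha$ and using Parseval's identity, we get

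$$|v|\le\alpha\beta\ \text{ and }\ |v'|\le K\beta\ \text{ on }\mathcal D\quad\Longrightarrow\quad[vh]\le C\sqrt\alpha\,\beta\,[h].\tag{20}$$

Now let $u\le n$, and let $V(t)$ be a smooth $\mathcal F_{u+l,\infty}$-measurable random function. Suppose that $\|V(t)\|_\kappa+\|V'(t)\|_\kappa/K\le\beta$ on $\mathcal D$. We claim that

$$\big[\operatorname{Cov}(e^{\mathrm itS_u},V(t))\big]\le C\beta\,\psi(l)(l/u)^\theta.\tag{21}$$

Expand $V$ in the same way. Since $\kappa\ge2$, Parseval's identity and Jensen's inequality give

$$\sum_\nu\|\nu\hat V_\nu\|_\kappa^\kappa\le\mathbb E\Big(\sum_\nu|\nu\hat V_\nu|^2\Big)^{\kappa/2}\le C\beta^\kappa.$$

Also $\|\hat V_0\|_\kappa\le C\beta$. So $\sum\|\hat V_\nu\|_\kappa\le C\beta$ by Hölder's inequality.

The integral that defines the left-hand side of (21) equals $\sum_\nu\operatorname{Cov}\big(\Psi((S_u-x)/K+\nu),\hat V_\nu\big)$. Any interval of length $K$ contains $S_u$ with probability at most $(K+2H)/\sqrt u\le33K/\sqrt u$. Since $\Psi$ decays rapidly,

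$$\sup_y\|\Psi(S_u/K-y)\|_{\kappa'}\le C(K/\sqrt u)^{1/\kappa'}\le C(l/u)^\theta .$$

Now (21) follows from (11).

*Step 3: a damped expansion.* Let $J=\lfloor m/(4l)\rfloor\ge8$ and $3m/4\le u\le m$. Put

$$P_j=e^{\mathrm itS_{u-jl}},\qquad Z_j=P_j/P_{j+1},\qquad\lambda_j=\frac6{j+6},$$

$$V_0=Z_0-f_l,\qquad V_j=V_{j-1}(Z_j-\lambda_j).$$

Then $V_{j-1}P_j=\lambda_jV_{j-1}P_{j+1}+V_jP_{j+1}$. Therefore

$$f_u-f_lf_{u-l}=\mathbb EV_0P_1=\sum_{j=1}^{J-1}\lambda_j\mathbb EV_{j-1}P_{j+1}+\mathbb EV_{J-1}P_J.\tag{22}$$

A whole block of length $l$ separates $V_{j-1}$ from $P_{j+1}$.

With $\lambda_j\equiv1$ this is Tikhomirov's device [24]. In that case $|V_j|$ may be as large as $2^j$, which a slowly decaying $\rho$ does not control. The decreasing weights remove this difficulty, as we now show.

Let $\omega_i=|Z_i-1|\le2$. Then $|Z_i-\lambda_i|\le1-\lambda_i+\lambda_i\omega_i\le e^{\lambda_i(\omega_i-1)}$. Put $R_j=\exp\sum_{i=1}^j\lambda_i(\omega_i-1)$. We claim that

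$$\|R_j\|_{2\kappa}\le C(j+1)^{-3}\qquad(t\in\mathcal D,\ 0\le j<J).\tag{23}$$

On $\mathcal D$ we have $\mathbb E\omega_i\le|t|\,\|S_l\|_1\le1/4$. The $\rho$-mixing coefficients of $\{\omega_i\}$ do not exceed $\rho(\cdot)$. By Theorem A, $\mathbb P(\omega_1+\dots+\omega_i>i/2)\le C_Ni^{-N}$ for every $N$.

Let $\tau$ be the last $i<J$ for which this event occurs, and let $\tau=0$ if there is none. Each moment of $\tau$ is bounded by a constant. For all $i<J$ we have $\omega_1+\dots+\omega_i\le i/2+2\min(i,\tau)$. Since $\lambda_i$ decreases, summation by parts gives

$$R_j\le\exp\Big(-\frac12\sum_{i=1}^j\lambda_i+2\sum_{i=1}^\tau\lambda_i\Big)\le C(j+1)^{-3}(\tau+1)^{12}.$$

This proves (23).

We have $|V_j|\le2R_j$, and the product defining $V_j$ with one factor omitted is at most $2eR_j$ in modulus. The derivative of each factor has $L^{2\kappa}$ norm at most $CK$. Hence, on $\mathcal D$,

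$$\|V_j\|_\kappa+\|V_j'\|_\kappa/K\le C(j+1)^{-2}.\tag{24}$$

Put $\alpha=B/K\le16/\Lambda\le1$. Applying (14) to the centred factor $V_0$ and using (23), we also get on $\mathcal D$

$$|\mathbb EV_j|\le C\alpha(j+1)^{-3},\qquad|\mathbb EV_{J-1}P_J|\le C\alpha J^{-3}.\tag{25}$$

*Step 4: the bound in one band.* Let $v_0=e_l$ and $v_j=\lambda_j\mathbb EV_{j-1}$ for $j\ge1$. Since $g_u=g_lg_{u-l}$, identity (22) becomes

$$e_u-g_le_{u-l}=\sum_{j=0}^{J-1}v_j\big(e_{u-(j+1)l}+g_{u-(j+1)l}\big)+\sum_{j=1}^{J-1}\lambda_j\operatorname{Cov}(P_{j+1},V_{j-1})+\mathbb EV_{J-1}P_J.$$

By (13), (15), (24) and (25), on $\mathcal D$ we have $|v_j|\le C\alpha(j+1)^{-2}$ and $|v_j'|\le CK(j+1)^{-2}$. All indices $u-(j+1)l$ are at least $m/2$, so the Gaussian factors on the right are at most $e^{-cJ}$ on $\mathcal D$. Using (19)–(21), we obtain

$$[e_u-g_le_{u-l}]\le C\big(\sqrt\alpha\,H/\sqrt m+\alpha J^{-3}+\psi(l)(l/m)^\theta\big).$$

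Now write

$$e_m=\sum_{i=0}^{J-1}g_l^{\,i}\big(e_{m-il}-g_le_{m-(i+1)l}\big)+g_l^{\,J}e_{m-Jl}.$$

By (20), multiplication by $g_l^{\,i}$ multiplies the seminorm by at most $Ce^{-ci}$. Since $J$ is of order $m/l$,

$$[e_m]_l\le C\Big(\sqrt{\frac B{K_l}}+\frac lm\Big)\frac H{\sqrt m}+C\frac B{\sqrt l}\Big(\frac lm\Big)^3+C\psi(l)\Big(\frac lm\Big)^\theta.\tag{26}$$

*Step 5: summation.* The set $\mathcal L$ is a geometric progression, with $K_l>\Lambda B/16$ and $l\le m/\Lambda$. So the first terms in (26) sum to at most $C_1\Lambda^{-1/2}H/\sqrt m$, where $C_1$ does not depend on $\Lambda$. The second terms sum to at most $CB/\sqrt m$.

Since $\psi$ is non-increasing, $l>4b$ and $\theta<1/2$, the third terms sum to at most

$$C\sum_{b\le i\le m}\frac{\psi(i)}i\Big(\frac im\Big)^\theta\le C\sqrt{n/m}\;\varepsilon_n.$$

Thus (18) gives $H/2\le C_1\Lambda^{-1/2}H+C_\Lambda\sqrt n\,\varepsilon_n$. It remains to choose $\Lambda$ with $C_1\Lambda^{-1/2}\le1/4$. □

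We return to the normalisation (12).

**Lemma 9** *Assume the conditions of Proposition 7. Let $\xi_i'=\xi'(X_i)$ also satisfy (12), and let $S_n'=\sum_{i\le n}\xi_i'$. Then*

$$d_K\Big(\frac{S_n}{s_n(1+S_n'/np)}\Big)\le C\varepsilon_n,$$

*however the ratio is defined when its denominator is not positive.*

**Proof of Lemma 9.** By Lemma 6 and Chebyshev's inequality, the denominator is positive outside an event of probability $C/np$. When it is positive, the ratio is at most $y$ if and only if

$$S_n-\frac{ys_n}{np}S_n'\le ys_n .$$

Let $|y|\le c\sqrt{np}$ with $c$ small. The summands on the left satisfy (12) uniformly in $y$. The standard deviation $s(y)$ of their sum obeys $|s(y)/s_n-1|\le C|y|/\sqrt{np}\le1/2$. By Proposition 7, the probability of the last inequality is

$$\Phi(ys_n/s(y))+O(\varepsilon_n)=\Phi(y)+O(\varepsilon_n).$$

For $|y|>c\sqrt{np}$, use monotonicity and $\Phi(-c\sqrt{np})\le C/\sqrt{np}$. □

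**Proof of Theorem 1 and Corollary 2.** By (1), $\mathbb E\{\ln^j(X/x)|X>x\}\to a^jj!$ as $x\to\infty$ (see [19]), and these moments are bounded over $x\ge1$. So $\xi_i=Y_i^*$ and $\xi_i'=I_i-p_n$ satisfy (12) with $p=p_n$. The ratio in Lemma 9 is then $(a_n-a^*)\sqrt k/\sigma_n$, which proves (6).

For the corollary, put $\mu_n=(a^*-a)\sqrt k$. The uniform distance between $\mathcal N(\mu_n;\sigma_n^2)$ and $\mathcal N(\mu;\sigma^2)$ is at most $C(|\mu_n-\mu|+|\sigma_n-\sigma|)$. □

**Proof of Theorem 3.** *Upper bounds.* If $\gamma<\theta$, Karamata's theorem gives $\sum_{l\le n}l^{\theta-1}\psi_*(l)=O(n^\theta\psi_*(n))$. Apply Theorem 1 with choice (A) if $\gamma<1/4$, and with choice (B) and $\theta>\gamma$ if $\gamma<1/2$.

If $\gamma\ge1/2$ and $p_n=O(n^{-\delta})$, take $\theta\ge(1-\delta)/2$ in (B). Then $\sum l^{\theta-1}\psi_*(l)$ converges and $n^{-\theta}=O(k^{-1/2})$.

*A construction.* Fix $T\ge2$, and let $\epsilon=\epsilon(n)\to0$ be positive. Constants below do not depend on $T$, but $n$ is assumed large in terms of $T$. Put $w=\lfloor n/3\rfloor$. For a finite set $I\subset\mathbb Z$, let $W(I)=\sum_{j\in I}Y_j^*/(a\sqrt k)$.

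Let $\mathbb P_0,\mathbb E_0$ refer to i.i.d. Pareto r.v.s $X_j$, $j\in\mathbb Z$. One term of $W(I)$ has mean zero, variance $1/n$ and third absolute moment $O(1/(n\sqrt k))$. So

$$|\mathbb E_0e^{\mathrm itW(I)}|\le e^{-t^2|I|/(4n)}\qquad(|t|\le2T).\tag{27}$$

Split the window $\mathcal I_i=(i;i+3w]$ into consecutive thirds $\mathcal I_{i,1},\mathcal I_{i,2},\mathcal I_{i,3}$, and define

$$h_i=-\frac1T\int_T^{2T}\operatorname{Im}\prod_{s=1}^3\Big(e^{\mathrm itW(\mathcal I_{i,s})}-\mathbb E_0e^{\mathrm itW(\mathcal I_{i,s})}\Big)\,dt.$$

Then $|h_i|\le8$, and integrating $h_i$ over the variables of any one third gives zero. By (27), uniformly in the data,

$$h_i=-\frac1T\int_T^{2T}\sin\big(tW(\mathcal I_i)\big)\,dt+O(e^{-T^2/13}).\tag{28}$$

Let $U_i$, $i\in\mathbb Z$, be i.i.d. uniform r.v.s. Call $i$ *marked* if $U_i>U_j$ whenever $0<|j-i|\le3w$. This has probability $1/(6w+1)$, and the windows of marked sites are disjoint.

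Define $\mathbb P$ as follows. Given $\{U_i\}$, the windows of marked sites and the remaining single sites are independent. Each such window has density $1+\epsilon h_i$ with respect to the product Pareto law. The remaining sites are Pareto.

Under $\mathbb P$ the sequence $\{X_j\}$ is stationary. Any two sites miss a third of every window, so the $X_j$ are Pareto and pairwise independent. Hence $a^*=\sigma_n=a$. For $l\ge9w$, the families $\{X_j\}_{j\le0}$ and $\{X_j\}_{j\ge l}$ involve different windows and disjoint sets of the $U_i$. Thus

$$\rho(l)=\varphi(l)=0\qquad(l\ge3n).\tag{29}$$

Let $\mathbb P'$ be defined like $\mathbb P$, except that marks in $[-9w;9w]$ are ignored. There are at most six such marks, so

$$\frac{d\mathbb P}{d\mathbb P'}=1+\epsilon\sum_{|i|\le9w}\mathbb 1\{i\text{ marked}\}h_i+O(\epsilon^2)=1+O(\epsilon).\tag{30}$$

Under $\mathbb P'$ the families $\{U_j,X_j\}_{j\le0}$ and $\{U_j,X_j\}_{j\ge1}$ are independent. Under $\mathbb P$, their joint law therefore has density $1+O(\epsilon)$ with respect to the product of its marginals. This gives

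$$\max(\rho(1),\varphi(1))\le C\epsilon.\tag{31}$$

*The error at the median.* Put $S=W([1;n])$, so that $\{a_n\le a\}=\{S\le0\}$. A bounded number of windows of marked sites meet $[1;n]$. Hence

$$\mathbb P(S\le0)=\mathbb P_0(S\le0)+\frac\epsilon{6w+1}\sum_{-3w<i<n}\mathbb E_0h_i\mathbb 1\{S\le0\}+O(\epsilon^2).$$

Under $\mathbb P_0$, given $N_n=N$, the r.v. $\sqrt kS$ is a centred sum of $N$ standard exponential r.v.s. By the one-term Edgeworth expansion, it is non-positive with probability $1/2+(1+o(1))/(3\sqrt{2\pi N})$. Since $\mathbb P_0(|N_n-k|>k/2)=O(1/k)$, we get $\mathbb P_0(S\le0)\ge1/2+c/\sqrt k$.

If $i/n\to z\in(-1;1)$, then under $\mathbb P_0$ the pair $(W(\mathcal I_i),S)$ converges in law to a standard normal pair $(G,G')$ with correlation $1-|z|$. For this pair,

$$-\mathbb E\sin(tG)\mathbb 1\{G'\le0\}=\frac1{\sqrt{2\pi}}\int_0^{t(1-|z|)}e^{(y^2-t^2)/2}\,dy.$$

For $t\in[T;2T]$ this is non-negative, and it is at least $c/T$ when $|z|\le T^{-2}$. By (28) and bounded convergence, there is an absolute constant $T_0$ such that, for $T\ge T_0$ and large $n$,

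$$\Delta_n\ge\mathbb P(a_n\le a)-\tfrac12\ge c\big(k^{-1/2}+\epsilon T^{-3}\big).\tag{32}$$

Take $T=T_0$ and $\epsilon=c\psi_*(3n)$ with $c$ small. By (29) and (31), $\max(\rho,\varphi)\le\psi_*$. Since $\psi_*(3n)\asymp\psi_*(n)$, this completes the proof of (i) and of the first part of (ii).

*The second part of (ii).* We need a better bound on $\rho$ than (31). Let $F$ be a real function of $\{X_j\}_{j\le0}$ and $F'$ a real function of $\{X_j\}_{j\ge l}$, both with mean $0$ and variance $1$ under $\mathbb P'$. By (30), under $\mathbb P$ their means are $O(\epsilon)$ and their variances are $1+O(\epsilon)$.

Insert (30) into $\mathbb EFF'$. The terms with $|i|>3w$ vanish, because $\mathbb 1\{i\text{ marked}\}h_i$ then depends on one side of the origin only. For $|i|\le3w$, the event $\{i\text{ marked}\}$ is independent of $\{X_j\}$ under $\mathbb P'$. Moreover, under $\mathbb P'$ the r.v.s $X_j$, $|j|\le6w$, are i.i.d. and independent of the other $X_j$. So only windows that meet both $(-\infty;0]$ and $[l;\infty)$ contribute:

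$$\operatorname{Cov}(F,F')=\frac\epsilon{6w+1}\sum_{l-3w\le i<0}\mathbb E'h_iFF'+O(\epsilon^2).\tag{33}$$

For these $i$,

$$\mathbb E'FF'e^{\mathrm itW(\mathcal I_i)}=\mathbb E'Fe^{\mathrm itW((i;0])}\cdot\mathbb E_0e^{\mathrm itW((0;l))}\cdot\mathbb E'F'e^{\mathrm itW([l;i+3w])}.\tag{34}$$

Consider the r.v.s $e^{\mathrm itW((-j;0])}$ with $1\le j\le3w$ and $T\le t\le2T$. By (27), the inner product of those indexed by $(j,t)$ and $(j',t')$ has modulus at most

$$\exp\Big(-\frac{\min(j,j')(t-t')^2+|j-j'|T^2}{4n}\Big).$$

Schur's test for this Gram kernel gives the Bessel inequalities

$$\frac1n\sum_{j=1}^{3w}\int_T^{2T}\big|\mathbb E'Fe^{\mathrm itW((-j;0])}\big|^2dt\le\frac CT,\qquad\frac1n\sum_{j=w}^{3w}\int_T^{2T}\big|\mathbb E'Fe^{\mathrm itW((-j;0])}\big|^2dt\le\frac C{T^2}.$$

Let $l\le w$. The same inequalities hold for $F'$ and the intervals $[l;l+j)$. One of the two outer intervals in (34) has length at least $w$. So the Cauchy–Schwarz inequality bounds $(nT)^{-1}\sum_i\int_T^{2T}$ of the modulus of (34) by $CT^{-5/2}e^{-T^2l/(4n)}$.

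If $l>w$, the middle factor in (34) is at most $e^{-T^2/13}$ in modulus. By (28) and (33), in both cases

$$\rho(l)\le C\epsilon\big(T^{-5/2}e^{-T^2l/(4n)}+e^{-T^2/13}+\epsilon\big).\tag{35}$$

Take $\epsilon=c_*T^{5/2+2\gamma}\psi_*(n)$. For large $n$ and $l\le3n$, the right-hand side of (35) is at most $Cc_*\min(T^2,n/l)^\gamma\psi_*(n)$. By monotonicity and the uniform convergence theorem for regular variation, this is at most $\psi_*(l)$ for a small $c_*$ that does not depend on $T$.

Together with (29), this gives $\rho\le\psi_*$. By (32), $\liminf D_n^\rho/\psi_*(n)\ge cT^{2\gamma-1/2}$. Let $T\to\infty$.

*Part (iii).* Choose $n_1<n_2<\dots$ large and so sparse that

$$\psi_*(3n_{j+1})\le\psi_*(3n_j)/2,\qquad n_j\sum_{i>j}p_{n_i}=o(\psi_*(n_j)).$$

Let $X^{(j)}$ be independent sequences constructed as above, with $n=n_j$, $T=T_0$ and $\epsilon=c\psi_*(3n_j)$. Take $c$ so small that the bound in (31) is at most $\psi_*(3n_j)/2$.

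Start from an independent i.i.d. Pareto sequence $\tilde X^{(0)}$, and define $\tilde X^{(j)}$ site by site:

* if $X_i^{(j)}>x_{n_j}$, put $\tilde X_i^{(j)}=X_i^{(j)}$;
* otherwise, if $\tilde X_i^{(j-1)}\le x_{n_j}$, keep that value;
* otherwise, draw an independent value from the Pareto law conditioned on $[1;x_{n_j}]$.

Each $\tilde X^{(j)}$ is stationary, Pareto and pairwise independent. It has the same exceedances over $x_{n_j}$ as $X^{(j)}$. At step $j$ a given site changes with probability at most $2p_{n_j}$. By the Borel–Cantelli lemma, the sequences stabilise at each site. Their limit is stationary, Pareto and pairwise independent.

The coefficients $\rho$ and $\varphi$ are subadditive over independent sequences [3, Section 5]. By (29), those of the limit at lag $l$ are at most $\sum_{j:\,3n_j>l}\psi_*(3n_j)/2\le\psi_*(l)$. The limit agrees with $\tilde X^{(j)}$ on $[1;n_j]$ outside an event of probability $o(\psi_*(n_j))$. So (32) proves (iii). □

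**Proof of Theorem 4.** Let $\zeta$ and $T$ be the vectors of the sums of $Y_i^*$ and of $I_i$ over consecutive blocks of length $r$. Put $S=\sum_{i\le n}Y_i^*$, $s^2=k\sigma_n^2$ and

$$Q(z)=\sum_jz_j^2+4\iota\sum_jz_{2j-1}z_{2j}.$$

Take $\iota=0$, $\beta=\hat\beta$ for the first statistic in (8), and $\iota=1$, $\beta=\tilde\beta$ for the second. In either case the statistic is $W=S/\sqrt{Q(\zeta-ST/N_n)}$. We may assume that $k^{-1/2}+\beta$ is smaller than a suitable constant.

Let

$$D=\frac{Q(\zeta)-\mathbb EQ(\zeta)}{s^2},\qquad W_0=\frac S{s(1+D/2)}.$$

Both $S$ and $kD/8$ are sums of $n'=n/(2r)$ functions of consecutive blocks of length $2r$. By Lemma 6, their summands satisfy (12) with $p'=rp_n/2$. Note that $n'p'=k/4$.

The block sequence has $\rho$-coefficients at most $\rho(\cdot)$, and its coefficient $\psi$ at lag $i\ge2$ is at most $\psi(ri)$. For $i\ge1/p'$ we have $r(i-1)\ge1/p_n$ and

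$$\frac{\psi(ri)}i\Big(\frac i{n'}\Big)^\theta\le C\sum_{r(i-1)<l\le ri}\frac{\psi(l)}l\Big(\frac ln\Big)^\theta.$$

Therefore Lemma 9 gives $d_K(W_0)\le C\varepsilon_n$.

By Lemma 6 and Theorem A, the r.v.s $N_n$, $Q(\zeta)$ and the squared Euclidean norms $|\zeta|^2$, $|T|^2$ have means and variances $O(k)$. So outside an event of probability $Ck^{-1/2}$,

$$N_n\ge k/2,\qquad|\zeta|^2+|T|^2\le Ck,\qquad D^2\le k^{-1/2}.$$

On this event $|Q(\zeta-ST/N_n)-Q(\zeta)|\le C(|S|+S^2/k)$. Also $|\mathbb EQ(\zeta)/s^2-1|\le C\beta$. Hence

$$\frac{Q(\zeta-ST/N_n)}{s^2(1+D/2)^2}=1+\vartheta,\qquad|\vartheta|\le\delta(1+W_0^2),\qquad\delta=C(k^{-1/2}+\beta).$$

The event $|W_0|>\delta^{-1/4}$ has probability at most $C(\varepsilon_n+\delta)$. Outside these exceptional events $W=W_0(1+\vartheta)^{-1/2}$, so

$$|W-W_0|\le\min\big(|W_0|/2,\ C\delta|W_0|(1+W_0^2)\big).$$

If exactly one of the inequalities $W\le y$ and $W_0\le y$ holds, then $2|y|/3\le|W_0|\le2|y|$ and $|W_0-y|\le C\delta|y|(1+y^2)$. These conditions confine $W_0$ to at most two intervals, whose standard normal measure is $O(\delta)$ uniformly in $y$. Together with the bound on $d_K(W_0)$, this proves (8). □

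**Proof of Theorem 5.** We may assume that $k$ is large. Let $\xi_i=Y_i^*+a^*(I_i-p_n)/d$, $S=\sum_{i\le n}\xi_i$, $s=\varsigma_n\sqrt k$ and $\delta=N_n/k-1$.

For a small constant $c$, the r.v. $S+c(N_n-k)$ has standard deviation between $s/2$ and $2s$. By Proposition 7, both this r.v. and $S$ are at most $2s\sqrt{\ln k}$ in modulus outside an event of probability $C\varepsilon_n$. Outside that event $\delta^2\le Ck^{-1}\ln k\le1/4$.

Put $\ell=\ln(1+\delta)$. Since $\ln(\hat y_q/y_q^*)=a_n(d+\ell)-a^*d$, we have

$$\frac1d\ln\frac{\hat y_q}{y_q^*}=\frac{a^*\ell}d+\Big(\frac Sk-\frac{a^*\delta}d\Big)\frac{1+\ell/d}{1+\delta}=\frac Sk\cdot\frac{1+O(\delta^2)}{1+(1-1/d)\delta}+O(\delta^2/d).$$

So the statistic in (10) equals

$$W_0\Big(1+O\Big(\frac{\ln k}k\Big)\Big)+O\Big(\frac{\ln k}{d\sqrt k}\Big),\qquad W_0=\frac S{s(1+(1-1/d)\delta)},$$

with non-random constants in the $O$ terms. Lemma 9 gives $d_K(W_0)\le C\varepsilon_n$, and (10) follows. □
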